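# Simultaneous Low-Rank Approximation of Crossing Tensor Flattenings

Claude

*Autonomous unpublished manuscript*

## Abstract

The Generalized Tensor Trace Norm (GTTN) penalizes every flattening of a tensor in order to find all of its low-rank structures. We ask whether these structures are compatible. If each flattening is close to a low-rank matrix, is the tensor close to a single tensor whose flattenings all have low rank? The answer is known to be yes for flattenings arranged in a tree. We show that it is no for crossing flattenings, and we determine what compressing one flattening costs in another. If two flattenings have approximate ranks $r_s$ and $r_t$, then ranks $r_sr_t$ and $r_t$ can be attained together with quasi-optimal error, up to logarithmic factors, and the exponents are sharp. For every binary tree format we find the sharp exponent in every other flattening. In particular, near-optimal tensor-train ranks can force nearly full rank elsewhere, even if the target is close to a tensor of small CP rank. Finally, the GTTN with fixed weights can need polynomially more samples than each of its summands.

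## 1 Introduction

Overlapped tensor trace norms are a standard regularizer for parameter tensors. The Tucker and Tensor-Train (TT) trace norms each use a few flattenings. The GTTN of Zhang, Zhang and Wang (2020) uses all of them, so that no low-rank structure is overlooked.

A parameter tensor is usually only close to having low rank. For the Tucker and TT flattenings this does no harm, because one tensor realizes all the separate approximations at once. The reason is that these flattenings are the edges of a tree. The flattenings of the GTTN do not form a tree once the order is at least four, and truncating one of them may spoil another.

In this paper we measure that effect. Our main results are matching upper and lower bounds.

- For two crossing flattenings, we prove a quasi-optimal truncation theorem with no dependence on the dimensions or the accuracy. One rank is preserved and the other is multiplied by it (Theorem 1). This product is necessary (Theorem 2).
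- If the flattenings of a binary tree are compressed almost optimally, another flattening $s$ can be forced from rank about $r$ to rank about $r^{\ell(s)}$. Here $\ell(s)$ is the size of a minimum cut in the tree, and no larger exponent is possible (Theorem 3).

The lower bounds apply to trace norms as well as ranks, and to every tensor with non-negligible correlation with the target. We also show that a polynomial loss remains when it is shared between the two flattenings (Theorems 4 and 5), and that it is paid in samples (Theorem 6). The best exponent for a shared loss is left open.

## 2 Existing Truncation Results

For a $p$-way tensor $\mathcal W$ and a nonempty proper subset $s\subset[p]$, let $\mathcal W_s$ be the flattening whose rows are indexed by the axes in $s$. We identify $s$ with its complement $\neg s$. The Frobenius, trace and spectral norms are $\|\cdot\|$, $\|\cdot\|_*$ and $\|\cdot\|_\infty$. A unit tensor has Frobenius norm one. Tensors may be real or complex, and $\langle\cdot,\cdot\rangle$ is linear in its second argument. The GTTN is
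$$|||\mathcal W|||_*=\sum_s\alpha_s\|\mathcal W_s\|_*,\qquad \alpha_s\ge0,\quad\sum_s\alpha_s=1 .$$

Let $e_s(\mathcal W,r)$ be the Frobenius distance from $\mathcal W_s$ to the matrices of rank at most $r$. The *approximate rank* $r_s(\mathcal W,\varepsilon)$ is the least $r$ with $e_s(\mathcal W,r)\le\varepsilon$. A unit tensor satisfies $\|\mathcal W_s\|_*^2\le\operatorname{rank}\mathcal W_s$. Two flattenings $s,t$ *cross* if the four sets $s\cap t$, $s\setminus t$, $t\setminus s$ and $\neg(s\cup t)$ are all nonempty.

### 2.1 Tree Formats

Suppose that no two members of a family $E$ cross. For any ranks $r_e$ there is a tensor $\mathcal X$ with
$$\operatorname{rank}\mathcal X_e\le r_e\ \ (e\in E),\qquad\|\mathcal W-\mathcal X\|^2\le\sum_{e\in E}e_e(\mathcal W,r_e)^2. \tag{1}$$
This is the guarantee of the higher-order SVD (De Lathauwer et al., 2000), the TT-SVD (Oseledets, 2011) and the hierarchical SVD (Grasedyck, 2010).

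### 2.2 Crossing Flattenings

The closest work is in quantum information. Drescher and Fawzi (2013) conjectured that the *largest* singular values of several flattenings can be reduced simultaneously, and Collins (2026) disproved this. Truncation concerns the *smallest* singular values, and we know of no earlier determination of the rank exponents below. Bao et al. (2019) gave a physical argument against tensor networks that represent crossing cuts optimally.

For exact ranks, Song et al. (2023) proved $\operatorname{rank}\mathcal W_{s\triangle t}\le\operatorname{rank}\mathcal W_s\cdot\operatorname{rank}\mathcal W_t$. Zhu, Ren and Liu (2026) study sums of tensors that have low rank in different flattenings. We use one of their decompositions in Theorem 4.

### 2.3 Sums of Trace Norms

Mu et al. (2014) and Oymak et al. (2015) showed that a sum of norms may need as many samples as its best summand. Theorem 6 gives a sum that needs polynomially more than its worst summand.

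## 3 Truncation of Crossing Flattenings

The proof of (1) applies one projection after another. Each projection acts on one side of every flattening already treated, so it cannot raise those ranks. This fails for a crossing pair, which leaves two questions.

1. If some flattenings are compressed almost optimally, how large must the others become?
2. Can the loss be avoided by relaxing all the ranks together?

Sections 3.1 and 3.2 answer the first question, and Section 3.3 treats the second. Proofs are in the appendix.

### 3.1 Two Flattenings

**Theorem 1.** *Let $s,t$ cross, let $r_s,r_t$ be positive integers, and put $\Lambda=\lceil\log_2(r_sr_t)\rceil+8$. For every tensor $\mathcal W$ there is a tensor $\mathcal X$ over the same field with*
$$\operatorname{rank}\mathcal X_t\le\Lambda^2r_t,\qquad \operatorname{rank}\mathcal X_s,\ \operatorname{rank}\mathcal X_{s\triangle t}\le256\,\Lambda\, r_sr_t,$$
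$$\|\mathcal W-\mathcal X\|\le3\sqrt\Lambda\,\max\{e_s(\mathcal W,r_s),\,e_t(\mathcal W,r_t)\}.$$

Nothing is assumed about the dimensions or the other flattenings, and the errors may be arbitrarily small. The bound for $s\triangle t$ is a stable form of the inequality of Song et al. The next theorem shows that the product $r_sr_t$ is needed, whatever the relative sizes of the two ranks.

**Theorem 2.** *Let $s=\{1,2\}$ and $t=\{1,3\}$. Fix positive integers $a,b$ and $\varepsilon,\eta\in(0,1)$. There is $\delta>0$ such that, for arbitrarily large $N$, some real unit four-way tensor $\mathcal W$ has the following properties.*

1. *$N^{a-\eta}\le r_s(\mathcal W,\varepsilon)\le N^{a+\eta}$ and $N^{b-\eta}\le r_t(\mathcal W,\varepsilon)\le N^{b+\eta}$.*
2. *Every unit $\mathcal X$ with $|\langle\mathcal X,\mathcal W\rangle|\ge N^{-\delta}$ and $\|\mathcal X_t\|_*^2\le N^\delta r_t(\mathcal W,\varepsilon)$ satisfies $\|\mathcal X_s\|_*^2\ge N^{a+b-\eta}$.*

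Since $b/a$ is arbitrary, the forced rank in $s$ is not bounded by any fixed power of its own approximate rank.

### 3.2 Tree Formats

Let $T$ be a tree with leaf set $[p]$, $p\ge4$, whose other vertices have degree three. Each edge splits the leaves and so defines a flattening. An edge is *internal* if it meets no leaf. Let $\ell_T(s)$ be the least number of edges whose removal separates $s$ from $\neg s$.

A tensor with rank at most $r$ on every edge is a tree network with bonds of size at most $r$. Cutting $\ell_T(s)$ bonds gives
$$\operatorname{rank}\mathcal X_s\le r^{\ell_T(s)}. \tag{2}$$
This bound ignores any low-rank structure of the target in $s$. Nevertheless it cannot be improved.

**Theorem 3.** *Fix $T$ and $\varepsilon,\eta\in(0,1)$. There is $\delta>0$ such that, for every sufficiently large power of two $d$, some unit tensor $\mathcal W\in(\mathbb R^d)^{\otimes p}$ has the following properties.*

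1. *$\mathcal W$ is within $\varepsilon$ of a tensor of CP rank at most $d^{1+\eta}$. In particular, $r_s(\mathcal W,\varepsilon)\le d^{1+\eta}$ for every $s$.*
2. *Let $\mathcal X$ be a unit tensor with $|\langle\mathcal X,\mathcal W\rangle|\ge d^{-\delta}$ and $\|\mathcal X_e\|_*^2\le d^\delta r_e(\mathcal W,\varepsilon)$ for every internal edge $e$. Then*
$$\|\mathcal X_s\|_*^2\ge d^{\,\ell_T(s)-\eta}\quad\text{for every }s .$$

For the TT format, the internal edges are $[2],\dots,[p-2]$. The set $s$ of odd axes has $\ell_T(s)=\lfloor p/2\rfloor$, and $\mathcal X_s$ has only $d^{\lfloor p/2\rfloor}$ columns. So every TT approximation of $\mathcal W$ with near-optimal ranks has the largest possible rank exponent in $s$, up to $\eta$. Changing the algorithm does not help, nor does constant or polylogarithmic oversampling.

### 3.3 Sharing the Loss

The value of $\delta$ in Theorems 2 and 3 may be small. One might hope that raising both ranks to a modest power restores (1). The following consequence of a known decomposition limits that hope.

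**Theorem 4.** *Let $s=\{1,2\}$, $t=\{1,3\}$ and $1\le c<\sqrt2$. There is $\delta>0$ such that, for arbitrarily large $r$, some real four-way tensor $\mathcal W$ has the following property. Every $\mathcal X$ with $\operatorname{rank}\mathcal X_s,\operatorname{rank}\mathcal X_t\le r^c$ satisfies*
$$\|\mathcal W-\mathcal X\|>r^\delta\max\{e_s(\mathcal W,r),\,e_t(\mathcal W,r)\}.$$

By Theorems 1 and 4, the best common exponent for quasi-optimal truncation lies in $[\sqrt2,2]$.

## 4 An Explicit Example

Theorem 4 compares two errors that may both be tiny. For learning we need an example in which all correlation with the target is lost.

### 4.1 Setting

Let $\boxtimes$ be the Kronecker product of tensors of the same order, taken axis by axis. For $z\in\mathbb C$ put $u(z)=(\cos z,\sin z)$. With indices in $\mathbb Z_2$, define
$$\mathcal P(z)_{i_1i_2i_3i_4}=\begin{cases}2^{-1/2}\,u(z)_{i_1+i_2}\,u(\pi/4-z)_{i_1+i_3}&\text{if }i_1+i_2+i_3+i_4=0,\\0&\text{otherwise.}\end{cases}$$
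Let $\mathcal E$ be the $2\times1\times1\times2$ tensor given by $I_2/\sqrt2$. Put
$$\mathcal W^{(n)}=\big(\mathcal P(\pi/8)^{\boxtimes3}\boxtimes\mathcal E\big)^{\boxtimes n},\qquad r=\lfloor2^{4.61n}\rfloor,\qquad d=16^n.$$
After padding with zeros, $\mathcal W^{(n)}$ is a unit tensor in $(\mathbb R^d)^{\otimes4}$.

**Theorem 5.** *For all seven flattenings $s$, $e_s(\mathcal W^{(n)},r)\to0$ as $n\to\infty$. However, every tensor $\mathcal X$ satisfies*
$$\|\mathcal X_{\{1,2\}}\|_*\,\|\mathcal X_{\{1,3\}}\|_*\ \ge\ r^{1.07}\,|\langle\mathcal X,\mathcal W^{(n)}\rangle|^2 .$$

The example transfers to any crossing pair by placing one of its axes in each of the four sets that the pair defines.

### 4.2 Sample Complexity

We observe $y_j=\langle\mathbf x_j,\mathcal W^{(n)}\rangle$ for $m$ independent standard Gaussian tensors $\mathbf x_j$. The weights $\alpha$ are fixed, as in the generalization analysis of Zhang et al. (2020). Let $l\ge0$ be a loss with $l(y,y)=0$.

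**Theorem 6.** *Suppose that $m/(rd^2)\to\infty$ and $m/(r^{1.07}d^2)\to0$.*

1. *For each of the three flattenings with $|s|=2$, any interpolant $\hat{\mathcal W}$ minimizing $\|\hat{\mathcal W}_s\|_*$ satisfies $\|\hat{\mathcal W}-\mathcal W^{(n)}\|\to0$ in probability.*
2. *Let $\alpha_{\{1,2\}},\alpha_{\{1,3\}}>0$. Let $\hat{\mathcal W}$ be an interpolant of least GTTN, or a minimizer of $\sum_jl(\langle\mathbf x_j,\mathcal X\rangle,y_j)+\lambda|||\mathcal X|||_*$ for any $\lambda>0$, possibly chosen from the data. Then $\langle\hat{\mathcal W},\mathcal W^{(n)}\rangle\to0$ in probability.*

Thus each square flattening learns the target, while their average does asymptotically no better than predicting zero.

## 5 Conclusion

Approximate low-rank structures in crossing flattenings compete with one another. Preserving one rank can multiply the other by it, and preserving a tree format can force the generic rank exponent of that format in every other flattening. Both laws are sharp. It remains to find the best exponent when the loss is shared, and to decide whether that exponent stays bounded as the number of flattenings grows.

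## Appendix

### Proof for Theorem 1

By merging axes, we may assume that $p=4$, $s=\{1,2\}$ and $t=\{1,3\}$. Let $\varepsilon=\max\{e_s(\mathcal W,r_s),e_t(\mathcal W,r_t)\}$. If $\varepsilon=0$, take $\mathcal X=\mathcal W$ and use the inequality of Song et al. for $s\triangle t$. So assume $\varepsilon>0$.

We need two lemmas. The first uses the regrouping of a contraction by which Lin et al. (2023) prove operator weak monotonicity.

**Lemma 1.** *If $\mathcal V$ is a unit tensor with $e_s(\mathcal V,r_s),e_t(\mathcal V,r_t)\le\frac12$, then*
$$\|\mathcal V_{\{2\}}\|_\infty^2\,\|\mathcal V_{\{3\}}\|_\infty^2\ge\frac1{16r_sr_t}.$$

**Proof.** Let $\mathcal Y$ and $\mathcal Z$ be the two truncated SVDs. Then $\mathcal Y_s=\mathcal V_sP$ and $\mathcal Z_t=\mathcal V_tQ$, where $P,Q$ are orthogonal projections of ranks at most $r_s,r_t$. We have
$$\langle\mathcal Y,\mathcal Z\rangle=1-\|\mathcal V-\mathcal Y\|^2-\|\mathcal V-\mathcal Z\|^2+\langle\mathcal V-\mathcal Y,\mathcal V-\mathcal Z\rangle,$$
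so $|\langle\mathcal Y,\mathcal Z\rangle|\ge\frac14$. In coordinates,
$$\langle\mathcal Y,\mathcal Z\rangle=\sum_{i,j',k',l,l',l''}\Big(\sum_j\overline{\mathcal V_{ijk'l'}}\,Q_{j'l'',\,jl}\Big)\Big(\sum_k\mathcal V_{ij'kl''}\,\overline{P_{k'l',\,kl}}\Big).$$
As arrays in the six outer indices, the two brackets have Frobenius norms at most $\|\mathcal V_{\{2\}}\|_\infty\sqrt{r_t}$ and $\|\mathcal V_{\{3\}}\|_\infty\sqrt{r_s}$. The Cauchy–Schwarz inequality gives the claim. $\square$

The second lemma shrinks $\mathcal W$ until its norm is comparable to the error. It is a constrained form of the scaling argument behind the G-stable rank (Derksen, 2022).

**Lemma 2.** *Let $b,c>0$ satisfy $bc\ge16r_sr_t$. There are subspaces $B$ of axis 2 and $C$ of axis 3, with $\dim B\le b$ and $\dim C\le c$, such that*
$$\|(I\otimes P_{B^\perp}\otimes P_{C^\perp}\otimes I)\mathcal W\|\le2\varepsilon .$$
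*The same holds for axes 1 and 4.*

**Proof.** We may assume $\|\mathcal W\|>2\varepsilon$. Maximize
$$\tfrac1b\ln\det G+\tfrac1c\ln\det H$$
over self-adjoint matrices $0\prec G,H\preceq I$ subject to
$$q(G,H):=\langle\mathcal W,(I\otimes G\otimes H\otimes I)\mathcal W\rangle\le4\varepsilon^2.$$
The feasible set is nonempty and its superlevel sets are compact, so a maximizer exists. It has $q=4\varepsilon^2$, since otherwise we could move it towards the infeasible point $(I,I)$ and increase the objective. Hence
$$\mathcal V=\frac{1}{2\varepsilon}(I\otimes G^{1/2}\otimes H^{1/2}\otimes I)\mathcal W$$
is a unit tensor. Contractions on single axes increase neither ranks nor distances, so Lemma 1 applies to $\mathcal V$.

The direction $(-G,-H)$ strictly decreases $G$, $H$ and $q$ to first order, so the Karush–Kuhn–Tucker conditions hold. Conjugate them by $G^{1/2}$ and $H^{1/2}$, and write $\rho_i=\mathcal V_{\{i\}}\mathcal V_{\{i\}}^*$. They become
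$$\tfrac1bI=\mu\rho_2+M,\qquad\tfrac1cI=\mu\rho_3+M',$$
where $\mu\ge0$, $M,M'\succeq0$, $M(I-G)=0$ and $M'(I-H)=0$. Thus $\mu^2\|\rho_2\|_\infty\|\rho_3\|_\infty\le1/(bc)$, and Lemma 1 gives $\mu\le1$.

Let $B$ and $C$ be the ranges of $I-G$ and $I-H$. Taking the trace against $P_B$ gives $\dim B=b\mu\operatorname{tr}(P_B\rho_2)\le b$. Likewise $\dim C\le c$. The norm bound follows from $P_{B^\perp}\preceq G$ and $P_{C^\perp}\preceq H$.

Finally, the relabeling $1\leftrightarrow2$, $3\leftrightarrow4$ preserves both flattenings. This gives the statement for axes 1 and 4. $\square$

We can now prove the theorem.

**Proof.** Let $L=\Lambda-4$, so that $16r_sr_t\le2^L<32r_sr_t$. For $k=-1,\dots,L+1$, apply Lemma 2 with $(b,c)=(2^k,2^{L-k})$ and call the subspaces $B_k$ and $C_{L-k}$. Note that $B_{-1}=C_{-1}=0$.

Choose an orthonormal basis of axis 2 adapted to the increasing subspaces $B_0+\dots+B_k$. The *level* of a basis vector is the first $k$ for which it lies in this subspace, or $L+2$ if there is none. For $k\le L+1$, at most $2^k$ basis vectors have level $k$. Treat the other three axes in the same way, and write $(k_1,k_2,k_3,k_4)$ for the levels of an entry.

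For each $k$, the entries of $\mathcal W$ with $k_2>k$ and $k_3>L-k$ have total squared modulus at most $4\varepsilon^2$. Every entry with $k_2+k_3\ge L+2$ lies in one of these $L+3$ sets, namely the one with $k=k_2-1$. The same holds for $k_1+k_4$. Let $\Omega$ be the indicator tensor of the condition
$$k_2+k_3\le L+1\quad\text{and}\quad k_1+k_4\le L+1 .$$
Let $\mathcal U$ be the rank-$r_t$ truncation of $\mathcal W$ in $t$, and let $\mathcal X$ be the entrywise product of $\Omega$ and $\mathcal U$. Then
$$\|\mathcal W-\mathcal X\|^2\le8(L+3)\varepsilon^2+\varepsilon^2\le9\Lambda\varepsilon^2 .$$

A nonzero row of $\Omega_t$ is determined by $(k_1,k_3)\in\{0,\dots,L+1\}^2$. Rank is submultiplicative under entrywise products, so $\operatorname{rank}\mathcal X_t\le(L+2)^2r_t$.

For any two axes, the number of index pairs whose levels sum to at most $L+1$ is at most
$$\sum_{j=0}^{L+1}(j+1)2^j\le(L+2)2^{L+2}\le128\Lambda r_sr_t .$$
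This bounds the number of nonzero rows of $\mathcal X_{\{2,3\}}$. Every nonzero entry also has $k_1+k_2\le L+1$ or $k_3+k_4\le L+1$. So the nonzero entries of $\mathcal X_s$ are covered by at most $256\Lambda r_sr_t$ rows and columns. $\square$

### Proof for Theorem 2

We first collect three tools, which are also used for Theorems 3 and 5.

*Entropy.* If a unit tensor $\mathcal A$ has singular values $\sigma_k$ in $s$, put $S_s(\mathcal A)=-\sum_k\sigma_k^2\ln\sigma_k^2$. This is continuous in $\mathcal A$. The squared singular values of $\mathcal A^{\boxtimes n}$ form a product distribution. So for fixed $\varepsilon\in(0,1)$ the law of large numbers gives
$$r_s(\mathcal A^{\boxtimes n},\varepsilon)=e^{nS_s(\mathcal A)+o(n)}. \tag{3}$$

*The Poisson inequality* (Hirschman, 1953). Let $f$ be entire, with at most exponential growth in a vertical strip of width $w$, and let $z_0$ be a real point inside the strip. Then $\ln|f(z_0)|$ is at most the mean of $\ln|f|$ over the boundary under harmonic measure. A boundary line at distance $x$ from $z_0$ has mass $1-x/w$, and its density at height $y$ is
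$$\frac{\sin(\pi x/w)}{2w\,(\cosh(\pi y/w)-\cos(\pi x/w))}. \tag{4}$$

*Twists.* Given an SVD $\mathcal A_t=\sum_k\sigma_ku_kv_k^*$ with $\sigma_k>0$, define $\mathcal A(z)$ by
$$\mathcal A(z)_t=\sum_k\sigma_k^{1-z}u_kv_k^* .$$
This is jointly continuous in $(\mathcal A,z)$ for $\operatorname{Re}z<1$, as one sees by applying $\xi\mapsto\operatorname{sgn}(\xi)|\xi|^{1-z}$ to the Hermitian dilation of $\mathcal A_t$. For real $y$, we call $\mathcal A(iy)$, times any scalar of modulus one, a *$t$-twist* of $\mathcal A$. In physics this is the modular flow. It is known to change the entropy of a crossing cut (Kim et al., 2022; Fan et al., 2023).

The key lemma says that an approximant which is optimally compressed in $t$ must also pay for every $t$-twist of the target.

**Lemma 3.** *Let $\mathcal A$ be a unit tensor and $E$ a family of flattenings. Let $\mathcal A'$ be obtained from $\mathcal A$ by finitely many twists along members of $E$, where each $t$-twist is applied to a tensor whose entropy in $t$ equals $S_t(\mathcal A)$. For $\varepsilon,\eta\in(0,1)$ there is $\delta>0$ such that the following holds for all large $n$. If a unit tensor $\mathcal X$ satisfies*
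$$|\langle\mathcal X,\mathcal A^{\boxtimes n}\rangle|\ge e^{-\delta n},\qquad\|\mathcal X_t\|_*^2\le e^{\delta n}\,r_t(\mathcal A^{\boxtimes n},\varepsilon)\quad(t\in E),$$
*then $\|\mathcal X_s\|_*^2\ge e^{n(S_s(\mathcal A')-\eta)}$ for every $s$.*

**Proof.** Suppose not. Then there are counterexamples $\mathcal X^{(n)}$ along a sequence $n\to\infty$, with $\delta\to0$ and with one fixed $s$. Put $R_{n,t}=\frac2n\ln\|\mathcal X^{(n)}_t\|_*$. By (3), $\limsup R_{n,t}\le S_t(\mathcal A)$ for $t\in E$.

Call a unit tensor $\mathcal B$ *visible* if there are unit tensors $\mathcal B_n\to\mathcal B$ with $|\langle\mathcal X^{(n)},\mathcal B_n^{\boxtimes n}\rangle|^{1/n}\to1$. The tensor $\mathcal A$ is visible. We claim that for every visible $\mathcal B$ and every flattening $t$:

- (a) $\liminf R_{n,t}\ge S_t(\mathcal B)$.
- (b) If $\limsup R_{n,t}\le S_t(\mathcal B)$, then every $t$-twist of $\mathcal B$ is visible.

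Repeated use of (b) makes $\mathcal A'$ visible. Then (a), applied to $s$, gives a contradiction.

To prove the claims, fix $x\in(0,1)$ and consider
$$f_n(z)=\langle\mathcal X^{(n)},\mathcal B_n(z)^{\boxtimes n}\rangle$$
on the strip $-x\le\operatorname{Re}z\le1$. On the right boundary $\|\mathcal B_n(z)_t\|_\infty=1$, so $\frac1n\ln|f_n|\le R_{n,t}/2$. On the left boundary write
$$\tfrac1n\ln|f_n(-x+iy)|=\ln\|\mathcal B_n(-x)\|-g_n(y).$$
Here $g_n\ge0$ by the Cauchy–Schwarz inequality. Since $e^{-\xi}\le1-\xi+\xi^2/2$ for $\xi\ge0$,
$$\ln\|\mathcal B_n(-x)\|=\tfrac12\ln\sum_k\sigma_k^{2+2x}\le-\tfrac x2S_t(\mathcal B_n)+Kx^2,$$
where $K>0$ depends only on the dimensions of $\mathcal B$. Let $\omega_x$ be the density (4) on the left boundary. The Poisson inequality at $0$ gives
$$\int g_n\,\omega_x\,dy\ \le\ \frac{x}{2(1+x)}\big(R_{n,t}-S_t(\mathcal B)\big)+Kx^2+o(1)\qquad(n\to\infty). \tag{5}$$
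The left side is nonnegative. Letting $n\to\infty$, dividing by $x$ and letting $x\to0$ proves (a).

For (b), the right side of (5) is at most $2Kx^2$ for large $n$. Fix a real $y$. By (4), $\omega_x\ge c_yx$ on $[y,y+1]$, where $c_y>0$ does not depend on $x$. So for all large $n$ there is $y_n\in[y,y+\sqrt x]$ with
$$g_n(y_n)\le2K\sqrt x/c_y .$$
Let $x=x_n\to0$ sufficiently slowly. The normalizations of $\mathcal B_n(-x_n+iy_n)$ converge to $\mathcal B(iy)$. Their $n$th Kronecker powers have correlation $e^{-ng_n(y_n)}=e^{-o(n)}$ with $\mathcal X^{(n)}$. Hence $\mathcal B(iy)$ is visible. $\square$

We can now prove the theorem.

**Proof.** Let $F$ swap the two factors of $\mathbb C^{2^b}\otimes\mathbb C^{2^b}$. Let $\mathcal Q(w)$ be the unit tensor, with all four dimensions $2^b$, whose $t$-flattening is a positive multiple of $e^{wF}$. Let $\mathcal J$ be the normalized identity matrix of size $4^a$ between axes 1 and 3. Put $\mathcal A[w]=\mathcal Q(w)\boxtimes\mathcal J$.

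The tensor $\mathcal J$ has rank one in $t$ and entropy $a\ln4$ in $s$. The entries of $\mathcal Q(0)$ are proportional to $\delta_{i_1i_2}\delta_{i_3i_4}$, and those of $\mathcal Q(i\pi/2)$ to $\delta_{i_1i_4}\delta_{i_2i_3}$. Therefore
$$S_s(\mathcal A[0])=a\ln4,\qquad S_t(\mathcal A[0])=b\ln4,\qquad S_s(\mathcal A[i\pi/2])=(a+b)\ln4 .$$

For $\tau>0$, the matrix $e^{\tau F}$ is positive definite and its $(1-iy)$th power is $e^{(\tau-iy\tau)F}$. So $\mathcal A[\tau+i\pi/2]$ is a $t$-twist of $\mathcal A[\tau]$. Choose $\tau$ so small that adding it to $w$ changes the three entropies above by less than $\eta/2$. Take $\mathcal W=\mathcal A[\tau]^{\boxtimes n}$ and $N=4^n$. Property 1 follows from (3). Property 2 follows from Lemma 3 with $E=\{t\}$ and tolerance $\eta/2$. $\square$

### Proof for Theorem 3

**Proof.** Let $E$ be the set of the $p-3$ internal edges, each represented by the leaves on one side. On $(\mathbb C^2)^{\otimes p}$, let $F_e$ exchange the two basis vectors $\mathbf e_0,\mathbf e_1$ on every axis in $e$. These operators are commuting self-adjoint involutions. Define
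$$\mathcal G=\mathbf e_0^{\otimes p}+\mathbf e_1^{\otimes p},\qquad\Phi(w)=\prod_{e\in E}\exp(w_eF_e)\,\mathcal G,\qquad\mathcal A[w]=\frac{\Phi(w)}{\|\Phi(w)\|}.$$
We take $d=2^n$ and $\mathcal W=\mathcal A[\tau\mathbf 1]^{\boxtimes n}$ for a small $\tau>0$.

*Step 1: approximate CP rank.* Up to a scalar, $\mathcal W$ is obtained by applying $M=n(p-3)$ factors of the form $I+(\tanh\tau)F$ to $\mathcal G^{\boxtimes n}$. Expand the product. Each monomial in the flips produces a nonnegative tensor of CP rank at most $2^n$ and norm $\|\mathcal G\|^n$. By nonnegativity, the whole sum has norm at least $\|\mathcal G\|^n$.

The monomials of degree $j>6\tau M$ have total coefficient at most
$$\sum_{j>6\tau M}\binom Mj\tau^j\le\sum_{j>6\tau M}2^{-j},$$
which tends to zero. For $\tau\le1/12$, at most $2^{Mh(6\tau)}$ monomials remain, where $h$ is the binary entropy. This proves property 1 for small $\tau$ and large $n$.

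*Step 2: the twists.* Let $\operatorname{Re}w=\tau\mathbf 1$, fix $e\in E$, and put $\Pi_\pm=(I\pm F_e)/2$. Each of the tensors $\Pi_\pm\mathcal G$ has rank one in $e$.

All our tensors are fixed by the flip of all axes, so $F_f$ and $F_{\neg f}$ agree on them. Since $f\in E$ does not cross $e$, one of these two operators acts on a single side of $e$. It follows that $\Pi_\pm\Phi(w)$ also has rank one in $e$. Its left and right factors are $\pm1$ eigenvectors of $F_e$ and $F_{\neg e}$. Hence
$$\Phi(w)=\Pi_+\Phi(w)+\Pi_-\Phi(w)$$
is an SVD in $e$.

The singular values $\sigma_\pm=\|\Pi_\pm\Phi(w)\|$ are positive. They do not depend on $\operatorname{Im}w$, which contributes a unitary commuting with $\Pi_\pm$. They are distinct, because
$$\sigma_+^2-\sigma_-^2=\Big\langle\mathcal G,\ F_e\prod_{f\in E}(\cosh2\tau+F_f\sinh2\tau)\,\mathcal G\Big\rangle>0 .$$
Indeed, all terms of the expansion are nonnegative, and the term that selects only $F_e$ is positive.

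An $e$-twist therefore replaces $w_e$ by $w_e-\frac{iy}2\ln(\sigma_+/\sigma_-)$. It can shift $w_e$ by any imaginary amount, and it preserves the entropy of every edge in $E$. So Lemma 3 applies with $\mathcal A=\mathcal A[\tau\mathbf 1]$ and $\mathcal A'=\mathcal A[\tau\mathbf 1+i\theta]$ for every $\theta\in\mathbb R^E$.

*Step 3: a twist of maximal entropy.* Fix $s$ and let $\ell=\ell_T(s)$. By Menger's theorem, there are $\ell$ edge-disjoint paths from leaves in $s$ to leaves in $\neg s$. They are vertex-disjoint because all degrees are at most three. Grow them into $\ell$ disjoint subtrees that cover the vertices of $T$. Each leaf lies in the same subtree as its neighbor, so the $\ell-1$ edges between subtrees are internal. Put $\theta_e=\pi/4$ on these edges and $\theta_e=0$ elsewhere.

Since $\exp(i\pi F_e/4)=(I+iF_e)/\sqrt2$, the nonzero entries of $\Phi(i\theta)$ correspond to the $2^\ell$ ways of assigning one bit to each subtree. They all have the same modulus. Every subtree has a leaf in $s$ and a leaf in $\neg s$, so these entries occupy distinct rows and distinct columns of $\Phi(i\theta)_s$. Thus $S_s(\mathcal A[i\theta])=\ell\ln2$.

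There are finitely many $s$. For small $\tau$, the corresponding twists therefore all satisfy $S_s(\mathcal A[\tau\mathbf 1+i\theta])\ge(\ell_T(s)-\eta/2)\ln2$. Apply Lemma 3 to each of them with tolerance $(\eta\ln2)/2$ and take the smallest $\delta$. This proves property 2. $\square$

### Proof for Theorem 4

Let $\mathcal D\in(\mathbb R^d)^{\otimes4}$ have entries $\delta_{i_1i_4}\delta_{i_2i_3}$. We use the following fact: there are real tensors $\mathcal Y,\mathcal Z$ with
$$\mathcal D=\mathcal Y+\mathcal Z,\qquad\operatorname{rank}\mathcal Y_s,\ \operatorname{rank}\mathcal Z_t\le d^{\sqrt2+o(1)}.$$
It is the equal-weight case of Theorem 2.2 of Zhu et al. (2026), who attribute this case to the earlier solution of Naslund's crossing problem.

**Proof.** Choose $a$ with $\sqrt2<a<2/c$. Put $r=\lceil d^a\rceil$ and $\mathcal W=\mathcal Y$. For large $d$, we have $e_s(\mathcal W,r)=0$ and $e_t(\mathcal W,r)\le\|\mathcal D\|=d$.

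Let $\mathcal X$ have both ranks at most $r^c$, and put $\Delta=\|\mathcal W-\mathcal X\|$. In the decomposition $\mathcal D=(\mathcal Y-\mathcal X)+(\mathcal Z+\mathcal X)$, the first term has norm $\Delta$ and rank at most $2r^c$ in $s$. The second has norm at most $\Delta+d$ and rank at most $2r^c$ in $t$. Both $\mathcal D_s$ and $\mathcal D_t$ are permutation matrices, so
$$d^2=\langle\mathcal D,\mathcal D\rangle\le\sqrt{2r^c}\,(2\Delta+d).$$
Hence $\Delta/d=\Omega(d^{1-ac/2})$, which is a positive power of $r$. $\square$

### Proof for Theorem 5

**Proof.** Each square flattening of $\mathcal P(z)$ splits, according to the parity of the row index, into two $2\times2$ circulant blocks. The normalized Hadamard matrix exchanges $u=u(z)$ and $v=u(\pi/4-z)$. So the singular values are as follows, where $j,k\in\mathbb Z_2$ and $h$ is the binary entropy.

| Flattening | Singular values of $\mathcal P(z)$ | Entropy of $\mathcal P(\pi/8)^{\boxtimes3}\boxtimes\mathcal E$, in bits |
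|---|---|---|
| $\{1,2\}$ | $\lvert u_ju_k\rvert$ | $6h(\sin^2\frac\pi8)+1=4.605\ldots$ |
| $\{1,3\}$ | $\lvert v_jv_k\rvert$ | $6h(\sin^2\frac\pi8)+1=4.605\ldots$ |
| $\{1,4\}$ | $\lvert u_0v_j\pm u_1v_{j+1}\rvert/\sqrt2$ | $4.5$ |

In the last row, the squared singular values at $z=\pi/8$ are $\frac12,\frac14,\frac14,0$. Each single axis has dimension at most 16 and hence entropy at most 4 bits. All seven entropies are below $4.61$ bits, so (3) gives the first claim.

For the second claim, consider the trigonometric polynomial
$$f(z)=\big\langle\mathcal X,(\mathcal P(z)^{\boxtimes3}\boxtimes\mathcal E)^{\boxtimes n}\big\rangle$$
on $0\le\operatorname{Re}z\le\pi/4$. At $z=\pi/4+iy$ we have $|\cos z|^2=|\sin z|^2=\frac12\cosh2y$. The table then gives
$$|f(\pi/4+iy)|\le\|\mathcal X_{\{1,2\}}\|_*\,2^{-n/2}\big(\tfrac12\cosh2y\big)^{3n}.$$
The same bound holds for $|f(iy)|$ with $\{1,3\}$ in place of $\{1,2\}$.

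Seen from $\pi/8$, each boundary line has density $\frac2\pi\operatorname{sech}4y$. The substitution $\cos\vartheta=\operatorname{sech}4y$ gives
$$\frac4\pi\int_{-\infty}^\infty\frac{\ln\cosh2y}{\cosh4y}\,dy=\frac1\pi\int_0^{\pi/2}\ln\frac{1+\cos\vartheta}{2\cos\vartheta}\,d\vartheta=\frac{2\mathrm G}\pi-\frac{\ln2}2,$$
where $\mathrm G=0.91596\ldots$ is Catalan's constant. The Poisson inequality now yields
$$|f(\pi/8)|^2\le2^{-\kappa n}\,\|\mathcal X_{\{1,2\}}\|_*\|\mathcal X_{\{1,3\}}\|_*,\qquad\kappa=10-\frac{12\,\mathrm G}{\pi\ln2}=4.952\ldots$$
Since $1.07\times4.61<4.94$, we have $2^{\kappa n}\ge r^{1.07}$. $\square$

### Proof for Theorem 6

**Proof.** Write $\mathcal W=\mathcal W^{(n)}$. Let $A$ be the measurement map and $\Pi$ the orthogonal projection onto the span of the $\mathbf x_j$. For large $n$ we have $m\le d^4$. By rotation invariance, $\mathbb E\|\Pi\mathcal Z\|^2=m\|\mathcal Z\|^2/d^4$ for every fixed $\mathcal Z$.

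*Part 1.* This is a standard argument (see Candès and Plan, 2011). By Proposition 1 of Negahban and Wainwright (2011), there is an absolute constant $C$ such that, with probability tending to one,
$$\tfrac14\|\mathcal Z\|\le\frac{\|A\mathcal Z\|}{\sqrt m}+\frac{Cd}{\sqrt m}\|\mathcal Z_s\|_*\quad\text{for all }\mathcal Z. \tag{6}$$
Let $\mathcal U$ be the rank-$r$ truncation of $\mathcal W$ in $s$, and let $\mathcal T=\mathcal W-\mathcal U$. Theorem 5 gives $\|\mathcal T\|\to0$. The tensor $\mathcal U+\Pi\mathcal T$ interpolates the data. So $\mathcal Z=\hat{\mathcal W}-\mathcal U$ satisfies
$$\|\mathcal Z_s\|_*\le2\sqrt r+d\|\Pi\mathcal T\|,\qquad A\mathcal Z=A\mathcal T.$$
For this $\mathcal Z$, the right side of (6) has expectation at most $(1+C)\|\mathcal T\|+2C\sqrt{rd^2/m}$, which tends to zero.

*Part 2.* The tensor $\Pi\mathcal W$ interpolates the data, so it has zero loss. Each of its flattenings has rank at most $d^2$. For either estimator, and for every $\lambda>0$, it follows that
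$$|||\hat{\mathcal W}|||_*\le|||\Pi\mathcal W|||_*\le d\,\|\Pi\mathcal W\|.$$
Theorem 5 and the arithmetic–geometric mean inequality give
$$|||\hat{\mathcal W}|||_*\ge2\sqrt{\alpha_{\{1,2\}}\alpha_{\{1,3\}}\,r^{1.07}}\;|\langle\hat{\mathcal W},\mathcal W\rangle|.$$
Combining the two bounds,
$$\mathbb E\,|\langle\hat{\mathcal W},\mathcal W\rangle|^2\le\frac{m}{4\,\alpha_{\{1,2\}}\alpha_{\{1,3\}}\,r^{1.07}d^2}\longrightarrow0.\qquad\square$$
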